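\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Limits of Community Detection in Dense Weighted Networks\\ with Nonlinear Sociability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the nonlinear sociability model of Leinwand and Pipiras, the edge weights in each block of a network follow a monotone pattern given by an $H$-function. We determine how accurately the communities can be recovered when the $H$-functions are arbitrary and unknown. We assume a fixed, known number of equally likely communities, an independent sociability of each node toward each community, and a known weight distribution and noise level $\sigma$ common to all blocks. For $n$ nodes, $1\le\sigma^2\le n/2$ and $s=n/\sigma^2$, the minimax proportion of misclassified nodes is of order $(\log s/s)^2$. No separation or smoothness condition is needed, and an explicit convolution $H$-function attains the lower bound. Exact recovery is possible uniformly over all $H$-functions if and only if $\sigma^2=o(\sqrt n/\log n)$, whereas the linear model tolerates $\sigma^2$ of order $n/\log n$.
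\end{abstract}
\noindent\textbf{Keywords:} Weighted Networks; $H$-functions; Community Detection; Minimax Rate; Exact Recovery

\section{Introduction}

Consider a network on $n$ nodes in which every pair $u\ne v$ carries a real weight $W_{uv}$. Suppose that weights within communities have the same distribution as weights between them. Can the communities still be found, and how accurately? \citet{LP} proposed a model in which the members of a community are recognized by the way they rank other nodes. In their $H$-Normal nonlinear sociability model (NSM), a node $u$ in community $i$ and a node $v$ in community $j$ satisfy
\begin{equation}\label{e:NSM}
\Phi^{-1}(G(W_{uv}))=\frac{1}{\sqrt{1+\sigma^2}}\,\Phi^{-1}\big(H_{ij}(\Psi_u^j,\Psi_v^i)\big)+\frac{\sigma}{\sqrt{1+\sigma^2}}\,\epsilon_{uv}.
\end{equation}
Here $G$ is the CDF of the weights, $\Phi$ is the $\mathcal N(0,1)$ CDF, the $\epsilon_{uv}$ are $\mathcal N(0,1)$ errors, and $\Psi_u^j\sim\mathrm U(0,1)$ is the sociability of $u$ toward community $j$. Each $H_{ij}$ is an \emph{$H$-function}: it is monotone in both arguments and maps two independent uniform variables to a uniform variable. The main examples are built from convolutions, such as
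\begin{equation}\label{e:conv}
H(x,y)=(F*F)\big(F^{-1}(x)+F^{-1}(y)\big).
\end{equation}
A normal $F$ gives the linear model, where $\Phi^{-1}(H(x,y))=(\Phi^{-1}(x)+\Phi^{-1}(y))/\sqrt2$.

Leinwand and Pipiras give two community detection algorithms and study them empirically. Their theorems concern estimation of the mean matrix in the linear case. We ask what accuracy any algorithm can guarantee once nonlinear $H$-functions are allowed. We take a fixed, known number of equally likely communities, independent sociabilities $\Psi_u^j$, and known $G$ and $\sigma$ common to all blocks. With $s=n/\sigma^2$, the results are as follows:
\begin{itemize}
\item For the $H$-function (\ref{e:conv}) with a L\'evy distribution $F$, every method misclassifies an expected proportion at least $c(\log s/s)^2$ of the nodes, for all $s\ge2$.
\item If also $\sigma\ge1$, one procedure achieves $C(\log s/s)^2$ for all $H$-functions, without knowing them.
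\item Exact recovery can be guaranteed if and only if $\sigma^2=o(\sqrt n/\log n)$. In the linear model, $\sigma^2\le cn/\log n$ suffices.
\end{itemize}

The rate has a simple explanation. A node whose mean weights toward a community are nearly constant reveals little about how it ranks that community's members. We show that in a symmetric $H$-function this can happen only for extreme sociabilities, which have probability at most of order $\log s/s$. A node can be confused between two communities only if it is extreme toward both, and this produces the square.

Optimal misclassification rates are known for the stochastic block model \citep{ZZ}, its degree corrected version \citep{G18} and its weighted version \citep{XJL}. The closest work is that of \citet{D25} on the popularity adjusted block model of \citet{SC}. They show that community specific popularities alone can reveal the communities. They also express the optimal error, up to a power $1+o(1)$, as an average of nodewise testing errors. Their blocks have rank one, and they assume that every node's testing divergence tends to infinity. Here the blocks have unknown nonparametric shapes, and the rate is set by nodes whose divergence stays bounded. A single monotone block with unknown node order is studied by \citet{CM} and \citet{MPW}, and $H$-functions are adapted to unweighted networks by \citet{LL}. We know of no earlier misclassification bound for the NSM. Two general devices are borrowed: reducing a lower bound to a test on one node, as in \citet{ZZ}, and refining a rough clustering node by node, as in \citet{G17}.

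Section \ref{s:model} gives the model and the main theorems. Section \ref{s:H} constructs the hard $H$-functions and bounds how hard an $H$-function can be. Section \ref{s:cd} describes the optimal procedure, and Section \ref{s:concl} concludes. The remaining proofs are in the appendix.

\section{Model formulation}\label{s:model}

Fix $K\ge2$. Throughout, $u,v,w$ are nodes and $i,j$ are communities. The positive constants $c$ and $C$, including those implicit in $O(\cdot)$, depend only on $K$ and may change from line to line.

Node $u$ has latent variable $\omega_u=(z_u,\Psi_u^1,\dots,\Psi_u^K)$, where $z_u$ is its community. The $\omega_u$ are i.i.d.\ with the uniform law $\mu$ on $\{1,\dots,K\}\times(0,1)^K$. A \emph{system} is a family of $H$-functions with $H_{ij}(x,y)=H_{ji}(y,x)$, as an undirected network requires. In particular, each $H_{jj}$ is symmetric. We take all $H$-functions to be non-decreasing in both arguments. This loses no generality, since each $\Psi_u^j$ enters only one block and can be replaced by $1-\Psi_u^j$.

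Put $h_{ij}=\Phi^{-1}\circ H_{ij}$. As $G$ and $\sigma$ are known, observing (\ref{e:NSM}) amounts to observing the symmetric matrix
\begin{equation}\label{e:model}
A_{uv}=P_{uv}+\sigma\epsilon_{uv},\qquad P_{uv}=P(\omega_u,\omega_v)=h_{z_uz_v}(\Psi_u^{z_v},\Psi_v^{z_u}),\qquad u\neq v.
\end{equation}
The $\epsilon_{uv}$, $u<v$, are i.i.d.\ $\mathcal N(0,1)$ and independent of the $\omega_u$. Diagonal entries are zero. The loss and the minimax risk are
\[
\ell(\hat z,z)=\min_\pi\frac1n\#\{u:\pi(\hat z_u)\ne z_u\},\qquad R(n,\sigma)=\inf_{\hat z}\,\sup_{(H_{ij})}\E\,\ell(\hat z,z).
\]
Here $\pi$ ranges over permutations of the labels, the supremum is over all systems, and estimators may be randomized. Since noise can be added to the data, an upper bound at one value of $\sigma$ holds at all smaller values. We write
\[
s=n/\sigma^2,\qquad \delta=\frac{\log s}{s}.
\]

\begin{theorem}\label{T:rate}
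In the model (\ref{e:model}) with $1\le\sigma^2\le n/2$,
\[
c\,\delta^2\le R(n,\sigma)\le C\,\delta^2 .
\]
The lower bound holds for all $0<\sigma^2\le n/2$ for the single system of Example \ref{x:levy}, even if that system and all sociabilities are known.
\end{theorem}

In particular, the minimax risk is of order $(\log n/n)^2$ for every fixed $\sigma>0$.

\begin{theorem}\label{T:exact}
In the model (\ref{e:model}), let $\sigma=\sigma_n$ and $n\to\infty$.
\begin{enumerate}
\item[(a)] There is an estimator with $\sup_{(H_{ij})}\PP(\ell>0)\to0$ if and only if $\sigma^2\log n/\sqrt n\to0$.
\item[(b)] If $\sigma^2\log n/\sqrt n\to\infty$, then $\PP(\ell>0)\to1$ for every estimator under the system of Example \ref{x:levy}.
\item[(c)] If $\sigma^2\le cn/\log n$ for a small enough $c$, there is an estimator with $\PP(\ell>0)\to0$ uniformly over the systems in which every $H_{jj}$ is linear.
\end{enumerate}
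\end{theorem}

The upper bounds need sociabilities that vary with the community. If each node had one global sociability and all $H_{ij}$ were equal, the data would be independent of the labels.

\section{$H$-functions}\label{s:H}

In this section $H$ is symmetric and $h=\Phi^{-1}\circ H$. The mean and variance of the row $h(x,\cdot)$ are
\[
d(x)=\int_0^1h(x,y)\,dy,\qquad V(x)=\int_0^1(h(x,y)-d(x))^2\,dy.
\]
By monotonicity, every row has finite moments of all orders.

\subsection{Nearly constant rows}

The \emph{system generated by $H$} has $H_{1j}(x,y)=H_{2j}(x,y)=x$ for $j\ge3$, and uses $H$ in all remaining blocks. For $K=2$, every block uses $H$.

\begin{proposition}\label{P:lower}
Let $n\ge2$ and $\sigma>0$. Under the system generated by $H$, every estimator satisfies
\begin{equation}\label{e:lower}
\E\,\ell(\hat z,z)\ge\frac1{4K^2}\left(\int_0^1e^{-sV(x)}\,dx\right)^2,
\end{equation}
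even if $H$ and all sociabilities are known.
\end{proposition}

In the following examples, $H$ is given by (\ref{e:conv}) and $s$ is large. Write $h(x,y)=g(\xi+\xi')$, where $\xi=F^{-1}(x)$, $\xi'=F^{-1}(y)$ and $g=\Phi^{-1}\circ(F*F)$. The normal hazard rate at $y$ is at least $y$. Hence, where $g>0$, the derivative $g'$ is at most the hazard rate of $F*F$ divided by $g$.

\begin{example}[L\'evy]\label{x:levy}
Let $F$ be the CDF of $Z^{-2}$, where $Z\sim\mathcal N(0,1)$. Its density is at most $y^{-3/2}$, and $(F*F)(y)=F(y/4)$. Thus $g'(y)\le C/(y\sqrt{\log y})$ for large $y$. For $\xi\ge\delta^{-2}$ and all $\xi'>0$, integration gives
\begin{equation}\label{e:envelope}
0\le g(\xi+\xi')-g(\xi)\le b(\xi'):=\frac{C\log(1+\delta^2\xi')}{\sqrt{\log s}},
\end{equation}
and
\begin{equation}\label{e:bsq}
\E\,b(\xi')^2\le\frac{C\delta}{\log s}\int_0^\infty\frac{\log^2(1+y)}{y^{3/2}}\,dy\le\frac Cs .
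\end{equation}
So $V(x)\le C/s$ on a set of measure $\PP(|Z|\le\delta)\ge c\delta$. By (\ref{e:lower}), the system generated by this $H$ has risk at least $c\delta^2$. For bounded $s\ge2$, the same conclusion follows from $\int V\le1$ and Jensen's inequality. This is the lower bound of Theorem \ref{T:rate}.
\end{example}

Slow rates also occur for two choices of $F$ that Leinwand and Pipiras suggest.

\begin{example}[Cauchy and exponential]
For Cauchy $F$, we have $g(y)^2\le C\log(2+|y|)$, and $g'(y)\le C/y$ for large $y$. Splitting at $|\xi'|=\xi/2$ gives $V(x)\le C\log\xi/\xi$ for large $\xi$. The rows with $\xi\ge s\log s$ then force a risk of at least $c(s\log s)^{-2}$. For exponential $F$, we have $g'(y)\le C/\sqrt y$ for large $y$, so $V(x)\le C/\xi$. The rows with $\xi\ge\sqrt s$ force a risk of at least $e^{-C\sqrt s}$.
\end{example}

\subsection{How constant a row can be}

Let $\bar\Phi=1-\Phi$, and set
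\[
p(m)=\bar\Phi(|m|),\qquad \Delta(m)=\frac1{1+|m|}.
\]
These are the mass and the width of the normal tail beyond $m$. The normal hazard rate at $y$ is at most $1+|y|$. Therefore, for $\gamma\le1$,
\begin{equation}\label{e:slow}
|m'-m|\le\gamma\Delta(m)\quad\Longrightarrow\quad \frac{\bar\Phi(m')}{\bar\Phi(m)},\ \frac{p(m')}{p(m)},\ \frac{\Delta(m')}{\Delta(m)}\in[e^{-2\gamma},e^{2\gamma}].
\end{equation}
Define the ramp $\phi_m(y)=\min\{1,(y-m)_+/\Delta(m)\}$ for $m\ge0$, and $\phi_m(y)=-\phi_{-m}(-y)$ for $m<0$. With $m=d(x)$, put
\[
t(x)=\int_0^1(h(x,y)-m)\,d(y)\,dy,\qquad q(x)=\int_0^1(h(x,y)-m)\,\phi_m(d(y))\,dy .
\]
The first is the covariance of row $x$ with the degrees $d(y)$. The second uses only the columns whose degree is more extreme than $m$.

\begin{proposition}\label{P:rows}
Let $a=10^{-9}$. Let $H$ be any symmetric $H$-function and $x\in(0,1)$. Write $m=d(x)$, $p=p(m)$ and $\Delta=\Delta(m)$.
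\begin{enumerate}
\item[(i)] We have $t(x)\ge\frac18\int_0^1|h(x,y)-m|\,dy$ and $t(x)\ge ap\Delta$.
\item[(ii)] If $t(x)<a\sqrt p\,\Delta$, then $|m|\ge2$ and
\[
q(x)\ge\frac12\int_0^1\big|(h(x,y)-m)\,\phi_m(d(y))\big|\,dy\ge ap\Delta .
\]
\end{enumerate}
\end{proposition}

Estimates of $t$ and $q$ have noise of order $s^{-1/2}$ and $(p/s)^{1/2}$, respectively. One of the two is therefore detectable once $sp\Delta^2$ is large, which happens when $p$ is large compared with $\delta$. Both quantities weight the columns by their degrees, so they can be estimated without knowing $H$.

\section{Community detection}\label{s:cd}

\subsection{Initial clustering}

If two nodes share a community, they agree on the order of any two other members. For an $N\times N$ matrix $M$ and a labeling $z'$, we measure violations of this property by
\[
\mathrm{Dis}_M(z')=\frac1{N^4}\sum\min\big\{1,\,(M_{uv}-M_{u'v})_+,\,(M_{u'v'}-M_{uv'})_+\big\}.
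\]
The sum is over distinct nodes $u,u',v,v'$ that have the same label under $z'$. The \emph{initial clustering} of a set of nodes minimizes $\mathrm{Dis}_{\hat P}$, where $\hat P$ is a best rank $r$ approximation of $A$ restricted to that set. The rank $r$ depends only on $K$ and is chosen in Lemma \ref{L:init}.

\subsection{Membership tests}

Let $B$ be a set of $N$ nodes with estimated labels. For any node $u$, define
\[
D_j(u)=\frac KN\sum_{v\in B:\,\hat z_v=j}A_{uv},\qquad T_j(u)=\frac KN\sum_{v\in B:\,\hat z_v=j}\big(A_{uv}-D_j(u)\big)D_j(v).
\]
The statistic $T_j$ is an unnormalized form of the node-community correlation of \citet{LP}. Write $\hat m=D_j(u)$. The \emph{coarse test} accepts that $z_u=j$ if
\[
T_j(u)\ge\tfrac a2\,p(\hat m)\Delta(\hat m).
\]
Given a second labeled set $B'$, with all $D_j$ still computed from $B$, define
\[
Q_j(u)=\frac K{|B'|}\sum_{v\in B':\,\hat z_v=j}(A_{uv}-\hat m)\,\phi_{\hat m}(D_j(v)).
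\]
The \emph{fine test} accepts that $z_u=j$ if
\[
T_j(u)\ge\tfrac a2\sqrt{p(\hat m)}\,\Delta(\hat m),\qquad\text{or if}\qquad |\hat m|\ge1\ \text{ and }\ Q_j(u)\ge\tfrac a2\,p(\hat m)\Delta(\hat m).
\]
Either test yields a label by elimination. Let $j^*$ maximize $|D_j(u)|$, and run the test only for $j\ne j^*$. Assign $u$ to an accepted community, or to $j^*$ if none is accepted. In this way the least reliable test is skipped, and the label is correct whenever the other $K-1$ tests are.

\subsection{The full procedure}

Split the nodes into two halves, and let $J=\lceil\log_2s\rceil$. In the first half, choose disjoint sets $B_0,\dots,B_J,B'$. The sets $B_0$, $B_J$ and $B'$ have $\lfloor n/9\rfloor$ nodes each, and the others have $\lfloor n/(9J)\rfloor$.
\begin{enumerate}
\item Compute the initial clustering of $B_0$.
\item For $k=1,\dots,J$, label $B_k$ by coarse tests based on $B_{k-1}$. Then label $B'$ by coarse tests based on $B_J$.
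\item Label the second half by fine tests based on $B_J$ and $B'$.
\item Repeat steps 1--3 with the halves exchanged. Permute the labels of the second run to agree as far as possible with the first run on the second run's set $B_0$. Output the labels from the two instances of step 3.
\end{enumerate}

\section{Conclusions}\label{s:concl}

With independent local sociabilities, the two defining properties of an $H$-function are enough to make communities recoverable at a uniform rate. The flexibility has a cost. In the worst case the error is polynomial in $s$, and the noise variance that permits exact recovery is smaller than in the linear model by a factor of order at least $\sqrt n$.

The lower bounds carry over to any larger model, including one with unknown, block specific weight distributions and noise levels. The upper bounds are proved only for the model (\ref{e:model}) with fixed $K$, and we have not found the exact rate when $\sigma\to0$. The procedure is designed for the proof: its first step is a combinatorial minimization, and its constants come from a compactness argument. A practical method with the same guarantee remains to be found.

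\appendix
\bigskip
\noindent Appendix \ref{a:lower} proves the lower bounds, and Appendix \ref{a:rows} proves Proposition \ref{P:rows}. Appendix \ref{a:upper} proves the upper bounds and ends with the four lemmas that they use.

\section{Lower bounds}\label{a:lower}

\subsection{Misclassification rate}

\begin{proof}[Proof of Proposition \ref{P:lower}]
Say that $\hat z$ misjudges a pair $u\neq w$ if $\one\{\hat z_u=\hat z_w\}\ne\one\{z_u=z_w\}$. Every such pair contains a misclassified node, so there are at most $2n(n-1)\ell$ misjudged ordered pairs. It suffices to show that each pair is misjudged with probability at least twice the right side of (\ref{e:lower}).

The event $\{z_w=1,\ z_u\in\{1,2\}\}$ has probability $2/K^2$. On this event, reveal all sociabilities and all labels except $z_u$. Judging the pair is then a test between two equally likely Gaussian laws. Edges from $u$ to communities $j\ge3$ have the same mean under both. The squared distance between the two mean vectors is therefore
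\[
\Lambda=\sum_{v\ne u:\ z_v\le2}\big(h(\Psi_u^{z_v},\Psi_v^1)-h(\Psi_u^{z_v},\Psi_v^2)\big)^2 .
\]
The average error of any test between two laws is at least $\frac14e^{-\mathrm{KL}}$ \citep[Lemma 2.6]{Ts}, and here $\mathrm{KL}=\Lambda/(2\sigma^2)$. Given the labels and the sociabilities of $u$, the mean of $\Lambda$ is at most $2n(V(\Psi_u^1)+V(\Psi_u^2))$. By Jensen's inequality, the pair is misjudged with probability at least
\[
\frac1{2K^2}\,\E\,e^{-s(V(\Psi_u^1)+V(\Psi_u^2))}=\frac1{2K^2}\left(\int_0^1e^{-sV(x)}\,dx\right)^2.\qedhere
\]
\end{proof}

\subsection{Exact recovery}

\begin{proof}[Proof of Theorem \ref{T:exact}(b) and of necessity in (a)]
Use the system of Example \ref{x:levy} with $\sigma^2=\lambda\sqrt n/\log n$, where $\lambda>0$ is fixed. Then $\delta\sim\lambda/(2\sqrt n)$. Write $\xi_u^j=F^{-1}(\Psi_u^j)$. Call $u$ a candidate if $z_u\le2$ and $\xi_u^1,\xi_u^2\ge\delta^{-2}$. The number of candidates converges in law to a Poisson variable $Y_\lambda$ with mean $\lambda^2/(\pi K)$.

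Fix an integer $M\ge1$ and $y>0$. Let $S$ be the set of the first $M$ candidates. Consider the event that $S$ exists, that community 1 has a member outside $S$, and that
\[
\sum_v\big(b(\xi_v^1)^2+b(\xi_v^2)^2\big)\le y\sigma^2,\qquad \max_{u\ne v}\,\max_{i,j\le2}|h(\Psi_u^i,\Psi_v^j)|\le3\sqrt{\log n}.
\]
By (\ref{e:bsq}), Markov's inequality and a union bound, this event has probability at least $\PP(Y_\lambda\ge M)-C/y-o(1)$.

On this event, reveal $S$, all sociabilities and all labels outside $S$. The labels in $S$ are then i.i.d.\ uniform on $\{1,2\}$, and an estimate with $\ell=0$ determines all of them. Setting the means of the edges inside $S$ to zero changes the law of the data by $O(M\sqrt{\log n}/\sigma)=o(1)$ in total variation. After this change we have $M$ independent Gaussian testing problems. By (\ref{e:envelope}), each has squared distance at most $y\sigma^2$, and so has success probability at most $\Phi(\sqrt y/2)$. Hence
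\[
\liminf_n\PP(\ell>0)\ge\big(\PP(Y_\lambda\ge M)-C/y\big)\big(1-\Phi(\sqrt y/2)^M\big).
\]
The bound also holds for larger $\sigma$ and along subsequences. For each $\lambda>0$ it is positive when $M=1$ and $y$ is large, which gives necessity in (a). Letting $\lambda\to\infty$, then $M\to\infty$, and then $y\to\infty$ gives (b).
\end{proof}

\section{Rows of a symmetric $H$-function}\label{a:rows}

\begin{proof}[Proof of Proposition \ref{P:rows}]
Let $h_0=h(x,1/2)$ and $\tau=\tau(x)=\int|h(x,y)-h_0|\,dy$. Then $|m-h_0|\le\tau$.

The function $I(y)=\int_y^1d(y')\,dy'$ is concave and vanishes at $0$ and $1$. Hence $I(y)\ge2I(1/2)\min(y,1-y)$. By symmetry of $h$, we have $2I(1/2)=\int\tau(x')\,dx'$. For independent uniform $X,Y,X',Y'$, changing one argument at a time gives
\[
\frac2{\sqrt\pi}=\E|h(X,Y)-h(X',Y')|\le4\int\tau(x')\,dx'.
\]
So $2I(1/2)\ge1/4$. Fubini's theorem for the Stieltjes measure $h(x,dy)$ now yields
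\begin{equation}\label{e:ttau}
t(x)=\int I(y)\,h(x,dy)\ge\frac14\int\min(y,1-y)\,h(x,dy)=\frac\tau4 .
\end{equation}
This proves the first inequality in (i).

If $t(x)\ge a\sqrt p\,\Delta$, nothing remains to be proved. Assume the contrary. Replacing $h(x,y)$ by $-h(1-x,1-y)$ if needed, we may assume $m\ge0$. Put $\kappa=10^{-4}$, $\zeta=\kappa\sqrt p$ and $\eta=1-x$. By (\ref{e:ttau}), $\tau\le\kappa^2\sqrt p\,\Delta$. Since the row is monotone,
\begin{equation}\label{e:flat}
|h(x,y)-m|\le\tau+\tau/\zeta\le2\kappa\Delta\qquad\text{for }\zeta\le y\le1-\zeta .
\end{equation}
Below we compare areas in the unit square with normal probabilities, using $h(X,Y)\sim\mathcal N(0,1)$.

\emph{Step 1: $x$ is close to 1.} On $[x,1)\times[1/2,1)$ we have $h\ge h_0\ge m-\Delta$. Thus $\eta/2\le\bar\Phi(m-\Delta)\le8p$ by (\ref{e:slow}). On $[x,1)\times[\zeta,1)$ we have $h\ge-2\kappa$. Thus $\eta(1-\zeta)\le1/2+\kappa$, which implies $x-\zeta\ge1/3$.

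Suppose $\eta>\zeta$. For $(x',y)\in[x,1-\zeta]\times[\zeta,x]$, monotonicity and symmetry give
\[
h(x,y)\le h(x',y)\le h(x',x)=h(x,x').
\]
By (\ref{e:flat}), $h$ takes values in an interval of length $4\kappa$ on this rectangle. Its area is therefore at most $2\kappa$, so $(\eta-\zeta)/3\le2\kappa$. In all cases,
\begin{equation}\label{e:eta}
\eta\le\min(16p,7\kappa).
\end{equation}

\emph{Step 2: the last columns are large.} The set $\{h>m+\Delta\}$ has area at least $p/8$ by (\ref{e:slow}). By (\ref{e:flat}) and symmetry, any of its points with both coordinates at most $x$ lies in $(1-\zeta,1)^2$, a square of area $\kappa^2p$. By symmetry again, its part with second coordinate above $x$ has area at least $p/20$.

Let $y_0=1-p/40$. The part with second coordinate in $(x,y_0]$ has area at least $p/40$, and in particular $y_0>x$. The sections $\{x':h(x',y)>m+\Delta\}$ are intervals ending at 1 that grow with $y$. The section at $y_0$ therefore has length at least $p/(40\eta)\ge1/640$. So
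\[
h(x',y)>m+\Delta\qquad\text{for }x'>1-1/640,\ y\ge y_0 .
\]
By (\ref{e:eta}), this applies to $x'=x$. Combined with (\ref{e:flat}), it also shows that for $y\ge y_0$,
\[
d(y)-m=\int_0^1\big(h(x',y)-h(x',x)\big)\,dx'\ge\Big(\frac1{640}-\zeta\Big)(1-2\kappa)\Delta\ge\frac\Delta{1000}.
\]

\emph{Step 3: conclusion.} By Step 2, the positive part of $(h(x,y)-m)\phi_m(d(y))$ has integral at least $p\Delta/40000$. The ramp vanishes for $y\le x$, and $h(x,y)-m\ge-\tau$ for $y>x>1/2$. So the negative part has integral at most $\eta\tau\le16\kappa^2p\Delta$, less than a third of the previous bound. This proves the display in (ii).

Step 2 also gives $\tau\ge(p/40)(\Delta-\tau)\ge p\Delta/50$. With (\ref{e:ttau}), this proves $t(x)\ge ap\Delta$. With $\tau\le\kappa^2\sqrt p\,\Delta$, it gives $\sqrt p\le50\kappa^2$, and hence $m\ge2$.
\end{proof}

\section{Upper bounds}\label{a:upper}

\subsection{Preliminaries}

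We assume $\sigma\ge1$, so $n\ge s$. We may also assume that $s$ exceeds a large constant, since $\ell\le1$. A labeled set is \emph{$\theta$-accurate} if at most a proportion $\theta$ of its labels are wrong. In analyzing one run, we rename the estimated labels by the permutation that is best on $B_0$. This permutation depends only on variables inside $B_0$.

If $z_u=i$, let $m_j(u)$ and $V_j(u)$ be the mean and variance of $h_{ij}(\Psi_u^j,Y)$ for uniform $Y$. Given $z_u$, the pairs $(m_j(u),V_j(u))$ are independent over $j$. For fixed $j$, put $\chi_v=K\one\{z_v=j\}$ and $m=m_j(u)$. For distinct $u,v,w$, define
\[
t_j(u)=\E\big[(P_{uv}-m)\chi_vP_{vw}\chi_w\mid\omega_u\big],\qquad q_j(u)=\E\big[(P_{uv}-m)\chi_v\phi_m(m_j(v))\mid\omega_u\big].
\]
If $z_u=j$, these equal $t(\Psi_u^j)$ and $q(\Psi_u^j)$ for the $H$-function $H_{jj}$. If $z_u\ne j$, both are zero, because $P_{uv}$ involves $\Psi_v^{z_u}$ while the other factors involve $\Psi_v^j$.

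Let $\rho_u^2=1+\log\int\exp(P(\omega_u,\omega)^2/4)\,\mu(d\omega)$. Then $\E e^{\rho_u^2}=e\sqrt2$, and Markov's inequality gives
\begin{equation}\label{e:rho}
\PP(\rho_u>y)\le4e^{-y^2},\qquad \PP(|P_{uv}|>y\mid\omega_u)\le e^{\rho_u^2-y^2/4}.
\end{equation}
In particular $|m_j(u)|\le C\rho_u$, and each conditional moment of $P_{uv}/\rho_u$ is bounded by a constant.

We use two standard inequalities. First, let $U$ be a mean of $N$ i.i.d.\ copies of $X$, or a U-statistic of order two on $N$ points with kernel $X$. For $k\ge2$,
\begin{equation}\label{e:ros}
\E|U-\E U|^k\le C_k\big\{(\E X^2/N)^{k/2}+\E|X|^k/N^{k-1}\big\}.
\end{equation}
This is the inequality of \citet{Ro}. It extends to U-statistics because they are averages of means of $\lfloor N/2\rfloor$ i.i.d.\ terms \citep{Ho}. Second, an $N\times N$ error matrix $\Xi=(\epsilon_{vw})$ satisfies $\|\Xi\|_{op}\le C\sqrt N$ with probability at least $1-Ce^{-N}$ \citep[Corollary 4.4.8]{Ve}.

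\subsection{Misclassification rate and exact recovery}

\begin{proof}[Proof of the upper bound in Theorem \ref{T:rate}]
Put $\theta=s^{-3/4}$ and $L=\sqrt{\log s}$. Let $\mathcal F$ be generated by the latent variables and edges inside $B_0\cup\dots\cup B_J$. We apply Lemma \ref{L:stat} with $B=B_J$. Call a node $v$ outside these sets \emph{regular} if the event $\mathcal E_v$ of that lemma holds, $Z_v\le s^{0.01}$ and $\rho_v^2\le20\log s$. A node is irregular with probability at most $Cs^{-20}$.

Let $\mathcal G$ be the event that $B_J$ is $\theta$-accurate and $\PP(v\text{ is irregular}\mid\mathcal F)\le s^{-10}$. By Lemma \ref{L:coarse} and Markov's inequality, $\PP(\mathcal G^c)\le Cs^{-3}$. On $\mathcal G$, Lemma \ref{L:coarse} gives two facts about every regular $v$. First,
\begin{equation}\label{e:D}
|D_j(v)-m_j(v)|\le s^{-0.45}\quad\text{for all }j.
\end{equation}
Second, the coarse label of $v$ is correct unless $p(m_j(v))<s^{-0.4}$ for two values of $j$.

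Fix $u$ in the second half and a community $j$. Abbreviate $m_j(u),V_j(u),t_j(u),q_j(u)$ to $m,V,t,q$, and write $p=p(m)$, $\Delta=\Delta(m)$. We claim that if $p\ge\delta$, then
\begin{equation}\label{e:claim}
\PP(\mathcal G,\ u\text{ regular},\ \text{fine test $j$ is wrong}\mid\omega_u)\le C\Big(\frac{(1+V)\delta}p\Big)^3+Cs^{-2}.
\end{equation}
We may assume $\rho_u^2\le20\log s$. Then $|m|\le CL$ and $\Delta\ge c/L$. Put $b_T=a\sqrt p\,\Delta$ and $b_Q=ap\Delta$, so that $sb_T^2\ge cp/\delta\ge c$. By (\ref{e:slow}) and (\ref{e:D}), the two thresholds of the fine test lie between $0.4$ and $0.6$ times $b_T$ and $b_Q$, respectively.

By (\ref{e:rho}), $|P_{uv}|$ and $|P_{vw}|$ exceed $15L$ with conditional probability at most $s^{-30}$. In the moment bounds below, we may therefore bound either by $15L$, at an additive cost $Cs^{-10}$ from the Cauchy--Schwarz inequality.

\emph{The statistic $T_j$.} Let $X=(P_{uv}-m)\chi_vP_{vw}\chi_w$ be the kernel of the U-statistic $U_j(u)$ in Lemma \ref{L:stat}, and condition on $\omega_u$. If $z_u\ne j$, independence gives $\E X^2=K^2V$. If $z_u=j$, Proposition \ref{P:rows}(i) gives $\E X^2\le CL^3t+Cs^{-10}$. In both cases $\E X^6\le CL^6$. By (\ref{e:ros}),
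\[
\E|U_j(u)-t|^6\le C\big((1+V+L^3t)/s\big)^3 .
\]
By (\ref{e:stat2}), $|T_j(u)-U_j(u)|\le CLs^{-0.675}+Cs^{-1/2}Z_u$, and the first term is at most $0.1b_T$. Markov's inequality with sixth moments shows that
\begin{equation}\label{e:T}
|T_j(u)-t|\le0.3\max(t,b_T)
\end{equation}
fails, on $\mathcal G$ and for regular $u$, with probability at most
\[
C\Big(\frac{1+V}{sb_T^2}+\frac{L^3}{sb_T}\Big)^3\le C\Big(\frac{(1+V)\delta}p+\frac{L^6}s\Big)^3 .
\]
Here we used $L^3/b_T\le b_T^{-2}+L^6$. The result is within the bound (\ref{e:claim}).

\emph{The statistic $Q_j$.} We need $Q_j$ only if $|\hat m|\ge1$, and only in two cases: when $z_u\ne j$, and when $z_u=j$ and $t<b_T$. Condition on $\mathcal F$, on $\omega_u$ and on the edges from $u$ to $B_J$. Assume that $\mathcal G$ holds and that $u$ is regular. Then $m$ and $\hat m$ have the same sign. For $v\in B'$, put
\[
\hat\alpha_v=\one\{\hat z_v=j\}\,\phi_{\hat m}(D_j(v)),\qquad \alpha_v=\one\{z_v=j\}\,\phi_m(m_j(v)).
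\]
The statistic $Q_j(u)$ is the mean of the conditionally i.i.d.\ variables $X_v=K(A_{uv}-\hat m)\hat\alpha_v$.

For regular $v$, both weights vanish unless $p(m_j(v))\le2p$, by (\ref{e:D}) and (\ref{e:slow}). This event has probability at most $Cp$ by Lemma \ref{L:tail}. If $v$ is regular and correctly labeled, then $|\hat\alpha_v-\alpha_v|\le CLs^{-0.45}$. If $v$ is regular and mislabeled, then $p(m_i(v))<s^{-0.4}$ for some $i\ne j$. Given $z_v$, this last event is independent of $m_j(v)$ and has probability at most $Cs^{-0.4}$. Consequently
\[
\E|\alpha_v|\le Cp,\qquad \E|\hat\alpha_v-\alpha_v|\le Cps^{-0.4}.
\]
It follows that $|\E X_v-q|\le CLps^{-0.4}\le0.1b_Q$.

Next, $\E[(P_{uv}-m)^2|\alpha_v|]$ is at most $CVp$ in the first case, by independence. In the second case it is at most $CLq+Cs^{-10}$, by Proposition \ref{P:rows}(ii). With $\beta=(\sigma^2+V)p+Lq$, we obtain
\[
\E X_v^2\le C\beta,\qquad \E X_v^6\le C(\sigma^4+L^4)\beta .
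\]
Since $n\beta\ge n\sigma^2\delta=\sigma^4L^2$, inequality (\ref{e:ros}) bounds the sixth central moment of $Q_j(u)$ by $C(\beta/n)^3$. Hence
\begin{equation}\label{e:Q}
|Q_j(u)-q|\le0.3\max(q,b_Q)
\end{equation}
fails with probability at most
\[
C\Big(\frac{(1+V)p}{sb_Q^2}+\frac L{sb_Q}\Big)^3\le C\Big(\frac{(1+V)\delta}p\Big)^3 .
\]

If $z_u\ne j$, then $t=q=0$, so (\ref{e:T}) and (\ref{e:Q}) make the test reject. If $z_u=j$ and $t\ge b_T$, then (\ref{e:T}) makes it accept. If $z_u=j$ and $t<b_T$, then $|m|\ge2$ and $q\ge b_Q$ by Proposition \ref{P:rows}(ii), so (\ref{e:Q}) makes it accept. This proves (\ref{e:claim}).

\emph{Summing over the tests.} Write $p_j=p(m_j(u))$. Test $j$ is run only if $|D_i(u)|\ge|D_j(u)|$ for some $i\ne j$. On $\mathcal G$ and for regular $u$, this implies $p_i\le2p_j$. By (\ref{e:claim}), independence over communities and Lemma \ref{L:tail},
\begin{align*}
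\PP(\hat z_u\ne z_u)&\le Cs^{-2}+C\sum_{i\ne j}\E\Big[\one\{p_i\le2p_j\}(1+V_j(u))^3\min(1,\delta/p_j)^3\Big]\\
&\le Cs^{-2}+C\sum_{k\ge0}(2^k\delta)^2\,8^{-k}\le C\delta^2 .
\end{align*}
The term $k=0$ covers $p_j\le\delta$, and the term $k\ge1$ covers $2^{k-1}\delta<p_j\le2^k\delta$.

It remains to check the alignment in step 4. Consider the second run's set $B_0$. With probability at least $1-C\delta^2$, both runs are $\theta_0$-accurate on it up to their own permutations, by Markov's inequality and Lemma \ref{L:init}. With probability at least $1-Ce^{-cn}$, every community occupies at least a proportion $1/(2K)$ of it. Since $\theta_0<1/(10K)$, maximal agreement then selects the correct permutation. Thus $\E\ell\le C\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:exact}(c) and of sufficiency in (a)]
For (a), add noise if necessary so that $\sigma\ge1$. Then $\PP(\ell>0)\le n\E\ell\le C\sigma^4\log^2n/n\to0$.

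For (c), add noise so that $s=C_1\log n$, with $C_1$ large. For linear $H_{jj}$ we have $t_j(u)=\frac12\one\{z_u=j\}$. Replace step 3 by assigning $u$ to the maximizer of $T_j(u)$. With probability tending to one, $B_J$ is $s^{-3/4}$-accurate, and every $u$ in the other half satisfies $\mathcal E_u$ and $\max(\rho_u,Z_u)\le2\sqrt{\log n}$. The right side of (\ref{e:stat1}) is then at most $C/\sqrt{C_1}+o(1)<1/4$. So all these nodes are labeled correctly, and step 4 aligns the two runs as above.
\end{proof}

\subsection{Auxiliary results}

\begin{lemma}\label{L:tail}
For every $j$ and $y>0$, $\ \E\big[(1+V_j(u))^3\,\one\{p(m_j(u))\le y\}\mid z_u\big]\le Cy$.
\end{lemma}

\begin{proof}
Condition on $z_u$ and drop the indices. The variable $m^2+V$ is a conditional expectation of $Z^2$, where $Z\sim\mathcal N(0,1)$. Since $e^{x^2/2}\bar\Phi(x)$ decreases, $\bar\Phi(\sqrt{x^2+k})\le e^{-k/2}\bar\Phi(x)$ for $x,k\ge0$. For $x\ge1$, Jensen's inequality gives
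\[
\PP(m^2+V\ge x^2)\le\E(Z^2-x^2+1)_+\le4\bar\Phi\big(\sqrt{x^2-1}\big)\le C\bar\Phi(x).
\]
The resulting bound is trivial for $0\le x<1$. Hence $\PP(|m|\ge x,\,V\ge k)\le Ce^{-k/2}\bar\Phi(x)$ for all $x,k\ge0$. Integrate over $k$, with $\bar\Phi(x)=\min(y,1/2)$.
\end{proof}

\begin{lemma}\label{L:init}
For every $\theta_0\in(0,1/2)$ there are $r$, $s_0$ and $C_0$, depending only on $K$ and $\theta_0$, with the following property. Under any system, the initial clustering of $N\ge s_0\sigma^2$ nodes is $\theta_0$-accurate up to a permutation, with probability at least $1-C_0N^{-3}$.
\end{lemma}

\begin{proof}
\emph{Step 1: compactness.} Any sequence of $H$-functions has a subsequence that converges at all rational points. Extend the limit to a monotone function $H$ by taking suprema from below. A monotone function is continuous wherever it is continuous along the line of slope one, and hence almost everywhere. At each continuity point $(x,y)$, monotonicity gives $H_k(x_k,y_k)\to H(x,y)$ whenever $(x_k,y_k)\to(x,y)$. The limit has the uniform law, so it is an $H$-function, and symmetry is preserved.

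Thus any sequence of kernels $P_k$ of the form (\ref{e:model}) has a subsequence converging in this sense to another such kernel. All the kernels are standard normal under $\mu^2$, so the convergence also holds in $L^2(\mu^2)$.

\emph{Step 2: a mixture of communities has violations.} Let $\Gamma_P$ be the summand of $\mathrm{Dis}$, viewed as a function of four latent variables. Let $\nu\le\mu$ be a measure with restriction $\nu_i$ to community $i$. Suppose that two restrictions, say $\nu_1$ and $\nu_2$, are nonzero. We show that $\int\Gamma_P\,d\nu^4>0$.

For $i,j\in\{1,2\}$, let $g_{ij}(x)=\int h_{ij}(x,\psi^i)\,\nu_j(d\psi)$, a non-decreasing function. Call $g_{ij}$ degenerate if $g_{ij}(\psi^j)$ has an atom under $\nu_i$. If $g_{ij}(x)=g_{ij}(x')$, monotonicity shows that rows $x$ and $x'$ agree $\nu_j$-almost everywhere.

Suppose that $g_{ij}$ and $g_{ji}$ were both degenerate. On the product of the two corresponding level sets, $P$ would then depend on neither argument, $\nu_i\otimes\nu_j$-almost everywhere. This is impossible, since $P$ has no atom under $\mu^2$. So $g_{11}$ and $g_{22}$ are nondegenerate. After exchanging the two communities if needed, so is $g_{12}$.

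The law of $(\psi^1,\psi^2)$ under $\nu_1$ is absolutely continuous. By the Lebesgue density theorem, some square has positive mass in both its upper left and its lower right quarter. For almost every pair of points, one from each quarter, $g_{11}(\psi^1)$ and $g_{12}(\psi^2)$ are strictly ordered in opposite directions. The difference of the two rows of $P$ then takes both signs on sets of positive $\nu$-measure. This gives $\int\Gamma_P\,d\nu^4>0$.

\emph{Step 3: a uniform bound.} Work on $\{1,\dots,K\}\times[0,1]^K$. We claim that there is $\beta>0$ such that $\int\Gamma_P\,d\nu^4\ge\beta$ for every kernel $P$ and every $\nu$ satisfying two conditions: $\nu$ gives mass at least $\theta_0/K^2$ to each of two communities, and $\nu\le\mu'$ for a probability measure $\mu'$ within Prokhorov distance $\beta$ of $\mu$.

Otherwise, take counterexamples with $\beta\to0$. Along a subsequence, $P_k\to P$ as in Step 1 and $\nu_k\to\nu\le\mu$ weakly. The bounded functions $\Gamma_{P_k}$ converge to $\Gamma_P$ along every sequence of arguments that tends to a point outside a $\nu^4$-null set. The integrals therefore converge, by the extended continuous mapping theorem \citep[Theorem 1.11.1]{VW}. So $\int\Gamma_P\,d\nu^4=0$, contrary to Step 2.

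\emph{Step 4: denoising.} Let $\gamma=\beta/100$. By compactness in $L^2$, there is one finite grid, with $r$ cells, such that every kernel is within $\gamma$ in $L^2(\mu^2)$ of its cell average $P^\circ$. The matrix $(P^\circ(\omega_u,\omega_v))$ has rank at most $r$ and entries bounded by $r$. For $s_0$ large, (\ref{e:ros}) shows that the matrices satisfy $\|P-P^\circ\|_F\le2\gamma N$ with probability at least $1-C_0N^{-3}$. The inequality $\|A-\hat P\|_F\le\|A-P^\circ\|_F$ then gives
\[
\|\hat P-P\|_F\le3\|P-P^\circ\|_F+2\sqrt{2r}\,\sigma\|\Xi\|_{op}\le7\gamma N .
\]
Hence $|\mathrm{Dis}_{\hat P}-\mathrm{Dis}_P|\le28\gamma$ for every labeling. Since $\mathrm{Dis}_P(z)=0$, we get $\mathrm{Dis}_P(\hat z)\le56\gamma$.

The empirical law of the $\omega_u$ is within $\beta$ of $\mu$, except with probability exponentially small in $N$. Let $\nu$ be its restriction to one estimated class. Allowing for repeated indices, $\int\Gamma_P\,d\nu^4\le56\gamma+6/N<\beta$. By Step 3, no class contains $\theta_0N/K^2$ or more nodes from each of two communities.

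Except with exponentially small probability, each community has at least $N/(2K)$ nodes, and so places at least $\theta_0N/K^2$ of them in some class. This matches communities to classes bijectively. Each unmatched pair shares fewer than $\theta_0N/K^2$ nodes, which proves the lemma.
\end{proof}

\begin{lemma}\label{L:stat}
Let $B$ be a labeled set of $N\ge n/\log^2s$ nodes, and let $u\notin B$. Assume that $\omega_u$ and $(\epsilon_{uv})_{v\in B}$ are independent of the estimated labels, latent variables and internal edges of $B$. Let $U_j(u)$ be the average of $(P_{uv}-m_j(u))\chi_vP_{vw}\chi_w$ over distinct $v,w\in B$.

There are an event $\mathcal E_u$ with $\PP(\mathcal E_u^c)\le CN^{-20}$ and a variable $Z_u\ge0$ with $\PP(Z_u>y\mid\omega_u)\le4Ke^{-y^2/2}$ such that the following holds. On $\mathcal E_u$, if $B$ is $\theta$-accurate with $s^{-3/4}\le\theta\le1$, then for all $j$,
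\begin{align}
|D_j(u)-m_j(u)|+|T_j(u)-t_j(u)|&\le C\rho_u(\theta^{0.9}+N^{-0.49})+C\sigma N^{-1/2}Z_u,\label{e:stat1}\\
|T_j(u)-U_j(u)|&\le C\rho_u\theta^{0.9}+C\sigma N^{-1/2}Z_u.\label{e:stat2}
\end{align}
\end{lemma}

\begin{proof}
Note that $N\ge N/\sigma^2\ge s^{0.98}$. Inner products and norms of vectors on $B$ refer to the uniform probability on $B$, and products of vectors are entrywise. Let $\hat\chi_v=K\one\{\hat z_v=j\}$ and $m=m_j(u)$. Let $f$ be either the vector $(P_{u\cdot}-m)/\rho_u$ or the constant vector $1$. Let $U(f)$ be the average of $f_v\chi_vP_{vw}\chi_w$ over $v\ne w$. Given $\omega_u$, its mean is $t_j(u)/\rho_u$ for the first choice and $0$ for the second.

Let $\mathcal E_u$ be the event that the following hold for all $j$ and both choices of $f$:
\begin{itemize}
\item $\|f\|_{20}\le C$, $\ N^{-2}\sum_{v,w}|P_{vw}|^{20}\le C$ and $\|\Xi\|_{op}\le C\sqrt N$;
\item $U(f)$ and $\langle f,\chi\rangle$ are within $N^{-0.49}$ of their means given $\omega_u$;
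\item $|N^{-2}\sum_{v,w}f_v\chi_v\epsilon_{vw}\chi_w|\le N^{-0.99}$.
\end{itemize}
Given the latent variables, the last sum is Gaussian with standard deviation at most $C\|f\|_2/N$. Together with (\ref{e:ros}) for large $k$, this gives $\PP(\mathcal E_u^c)\le CN^{-20}$.

Now consider
\[
\langle f,\hat\chi D_j\rangle=N^{-2}\sum_{v\ne w}f_v\hat\chi_v(P_{vw}+\sigma\epsilon_{vw})\hat\chi_w .
\]
Replacing $\hat\chi$ by $\chi$ affects at most a proportion $2\theta$ of the terms. By H\"older's inequality, the part involving $P$ changes by at most $C\theta^{0.9}$. The part involving $\epsilon$ changes by at most
\[
C\sigma N^{-1/2}\big(\|f(\hat\chi-\chi)\|_2+\|\hat\chi-\chi\|_2\big)\le Cs^{-0.49}\theta^{0.45}\le C\theta^{0.9}.
\]
After the replacement, that part is at most $\sigma N^{-0.99}\le\theta^{0.9}$. Hence
\begin{equation}\label{e:swap}
\langle f,\hat\chi D_j\rangle=U(f)+O(\theta^{0.9}).
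\end{equation}
In the same way, $\langle P_{u\cdot},\hat\chi\rangle=m+O(\rho_u(\theta^{0.9}+N^{-0.49}))$. Also $\|D_j\|_2\le C$ on $\mathcal E_u$.

Given $\omega_u$ and all variables of $B$, the terms $\langle\epsilon_{u\cdot},\hat\chi\rangle$ and $\langle\epsilon_{u\cdot},\hat\chi D_j\rangle$ are centered Gaussian. On $\mathcal E_u$ their standard deviations are at most $CN^{-1/2}$. Let $Z_u$ be the largest absolute value of these $2K$ terms after standardization, with $0/0=0$. The bound on $D_j(u)$ follows. Finally,
\[
T_j(u)=\langle P_{u\cdot}-m,\hat\chi D_j\rangle+\sigma\langle\epsilon_{u\cdot},\hat\chi D_j\rangle-(D_j(u)-m)\langle1,\hat\chi D_j\rangle .
\]
By (\ref{e:swap}), the first term is $U_j(u)+O(\rho_u\theta^{0.9})$, and $\langle1,\hat\chi D_j\rangle=O(\theta^{0.9}+N^{-0.49})$. Since $N^{-0.98}\le\theta$, this proves (\ref{e:stat2}). The bound $|U_j(u)-t_j(u)|\le\rho_uN^{-0.49}$ then gives (\ref{e:stat1}).
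\end{proof}

\begin{lemma}\label{L:coarse}
There is $\theta_0\in(0,1/(10K))$, depending only on $K$, such that the following hold.
\begin{enumerate}
\item[(i)] In the setting of Lemma \ref{L:stat}, let $B$ be $\theta$-accurate with $s^{-3/4}\le\theta\le\theta_0$. Suppose that $\mathcal E_u$ holds, $Z_u\le s^{0.01}$ and $\rho_u\le\theta^{-0.01}$. Then the left side of (\ref{e:stat1}) is at most $\theta^{0.6}$. Moreover, the coarse label of $u$ is correct unless $p(m_j(u))<\theta^{0.55}$ for two values of $j$.
\item[(ii)] With $r$ chosen for this $\theta_0$, the set $B_J$ is $s^{-3/4}$-accurate with probability at least $1-Cs^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Both $N^{-0.49}$ and $\sigma N^{-1/2}Z_u$ are at most $s^{-0.48}\le\theta^{0.64}$. So the right side of (\ref{e:stat1}) is at most $C\theta^{0.63}\le\theta^{0.6}$ when $\theta_0$ is small.

Suppose that at most one index has $p(m_j(u))<\theta^{0.55}$, and let $j\ne j^*$. One of $j$ and $j^*$ has $p\ge\theta^{0.55}$, and $|m_j(u)|\le|m_{j^*}(u)|+2\theta^{0.6}$. By (\ref{e:slow}), $p=p(m_j(u))\ge\theta^{0.55}/2$. Hence $\Delta=\Delta(m_j(u))\ge c/\sqrt{\log(1/\theta)}$.

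For small $\theta_0$, the coarse threshold then lies between $0.4ap\Delta$ and $0.6ap\Delta$, and $\theta^{0.6}\le0.1ap\Delta$. If $z_u\ne j$, then $t_j(u)=0$. If $z_u=j$, then $t_j(u)\ge ap\Delta$ by Proposition \ref{P:rows}(i). So every test that is run is correct.

(ii) Apply (i) with $B=B_{k-1}$ and $u\in B_k$. By (\ref{e:rho}), Lemma \ref{L:tail} and independence over communities, the conditions on $\omega_u$ fail with probability at most $4\exp(-\theta^{-0.02})+C\theta^{1.1}$. This is at most $\theta/8$ when $\theta_0$ is small. By Chernoff's bound, they fail for more than a proportion $\theta/4$ of $B_k$ with probability at most $\exp(-cs^{0.2})$. By Markov's inequality, the conditions on $\mathcal E_u$ and $Z_u$ fail for more than that proportion with probability at most $Cs^{-18}$.

Thus the probability that $B_{k-1}$ is $\theta$-accurate while $B_k$ is not $\theta/2$-accurate is at most $Cs^{-18}$. Start from Lemma \ref{L:init}, and apply this bound with $\theta=\max(2^{1-k}\theta_0,s^{-3/4})$ for $k=1,\dots,J$.
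\end{proof}

\end{document}
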